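\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\oural}{\ensuremath{\mathcal{B}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\title{A Tight Deterministic Bound for Online Dynamic Power Management\\ in the Dual-Machine Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online power-down scheduling in the dual-machine model of Chen et al.\ [STACS 2014]. Jobs with deadlines and arbitrary execution times arrive over time, and the input is promised to fit on one machine. The online algorithm has two machines and may preempt jobs, but it must finish each job on the machine where it was started. Its energy is compared with that of the best offline single-machine schedule. Liang, Iwama and Liao [ISAAC 2022] placed the optimal deterministic competitive ratio between $2.1$ and $3$. We show that it is exactly $(3+\sqrt5)/2\approx2.618$. More precisely, if an idle machine draws a fraction $\psi\in(0,1]$ of the power of a busy one, then the optimal deterministic ratio is $(3+\sqrt{1+4\psi})/2$. This also answers their question about the dependence on the idle power.
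\end{abstract}

\section{Introduction}

A processor or a printer with nothing to do has two options. It can stay ON and pay for every idle second, or it can go OFF and pay a fixed amount when it is needed again. If each job must be served the moment it arrives, the choice of when to turn off is the \emph{ski-rental} problem, whose optimal deterministic competitive ratio is $2$~\cite{karlin}.

Deadlines add a second decision. Let each job be a triple $j=(a_j,d_j,c_j)$ of arrival time, deadline and execution time. By postponing jobs, a scheduler can serve many of them with one turn-on. A postponed job may, however, collide with a job that arrives later. Chen, Kao, Lee, Rutter and Wagner~\cite{chen} therefore gave the online algorithm a second machine, and assumed that the input can be scheduled offline on one machine. Such inputs have a classical description.

\begin{lemma}[Chetto and Silly-Chetto~\cite{chetto}]\label{lem:edf}
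A set of jobs has a feasible preemptive schedule on one machine if and only if
\begin{equation}\label{eq:input}
\sum_{j:\ x\le a_j,\ d_j\le x'}c_j\ \le\ x'-x\qquad\text{for all }x<x'.
\end{equation}
In this case the earliest-deadline-first rule (EDF) produces such a schedule.
\end{lemma}

For this \emph{dual-machine model}, in which jobs do not migrate, Chen et al.\ proved an upper bound of $4$ and a lower bound of $2.06$ on the deterministic competitive ratio. Liang, Iwama and Liao~\cite{liang} improved these to $3$ and $2.1$, which to our knowledge are the best published bounds. They asked for a narrower gap and for the ratio as a function of the idle power, expecting that cheaper idling would give a better ratio.

\medskip\noindent
{\bf Our Contribution.}
We settle both questions. Let $\psi$ be the idle power divided by the busy power, and put
\[
R=R(\psi)=\frac{3+\sqrt{1+4\psi}}{2}.
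\]

\begin{theorem}\label{thm:main}
For every $\psi\in(0,1]$, the optimal deterministic competitive ratio in the dual-machine model (inputs satisfying~\eqref{eq:input}, preemption without migration, a single-machine offline optimum) is exactly $R(\psi)$. In particular, its worst value over all $\psi$ is $(3+\sqrt5)/2$.
\end{theorem}

The function $R$ is increasing and tends to the ski-rental ratio $2$ as $\psi\to0$. Our upper bound needs no additive constant. Our lower bound allows one, and it holds even if the online algorithm has more than two machines.

The algorithm reuses three known ideas. These are procrastination~\cite{irani}, calling on the second machine when a new job does not fit on the first~\cite{chen,liang}, and turning on earlier than necessary by a fixed \emph{margin}, which is due to Liang et al.~\cite{liang}. The turn-off rules are different. Unlike the algorithm of~\cite{liang}, ours never exchanges the roles of the two machines and does not finish all pending jobs before it sleeps. The analysis cuts time into phases, as in~\cite{liang}. Its potential compares the work of the two schedules deadline by deadline, in the spirit of analyses of speed scaling~\cite{bkp}.

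The adversary also builds on~\cite{chen,liang}, which punish a postponed job with a conflicting one, and an early turn-off with a tiny new job. We add a sequence of very small jobs with nested windows. These jobs tie work to one machine in such a way that the other machine, once it is needed, cannot relieve it. Nested windows were used against non-migratory algorithms by Chen, Megow and Schewior~\cite{cms}, for the different goal of minimizing the number of machines.

\medskip\noindent
{\bf Other Studies.}
The offline problem is solvable in polynomial time on one machine~\cite{bcd}, and has a constant-factor approximation on several machines~\cite{agkk}. Bidlingmaier~\cite{bid} recently studied the online problem with migration, unlimited machines and no schedulability promise, and related it to online machine minimization. Devices with several sleep states are treated in~\cite{ais}. For the combination of power-down with speed scaling, see~\cite{irani,aa}.

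\section{Upper Bound}\label{sec:ub}

We first fix the model. A machine is OFF or ON, and a machine that is ON is \emph{busy} or \emph{idle}. A turn-on costs $E>0$ and a turn-off is free. The power is $\psi_b$ when busy and $\psi_\sigma$ when idle, where $0<\psi_\sigma\le\psi_b$, and $\psi=\psi_\sigma/\psi_b$. We measure energy in units of $E$ and time in units of the break-even time $E/\psi_\sigma$. Then
\begin{center}
a turn-on costs $1$, \quad the idle power is $1$, \quad the busy power is $\kappa=1/\psi\ge1$.
\end{center}
All machines are initially OFF. The cost of a schedule is all the energy it uses, including any idling after the last job.

An input is a finite set of jobs with real parameters, $a_j\ge0$ and $c_j>0$, that satisfies~\eqref{eq:input}. Jobs may be preempted but not migrated: once a job has run on a machine for a positive time, it can run only on that machine. A schedule changes finitely often in any bounded interval, and we regard the ON intervals as closed. The schedule of an online algorithm ALG before time $t$ depends only on the jobs that arrive before $t$. As in~\cite{chen,liang}, OPT denotes an optimal offline schedule on one machine. ALG is \emph{$\alpha$-competitive} if it meets all deadlines and $\cost(\mathrm{ALG})\le\alpha\cost(\mathrm{OPT})+c$ for a constant $c$ independent of the input.

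Let $u>0$ be the solution of $u(1+u)=\psi$, and put $L=1+u$. Then
\begin{equation}\label{eq:param}
R=2+u=1+L,\qquad u+u^2\le1 .
\end{equation}

Our algorithm \oural\ has a primary machine $M_P$ and a secondary machine $M_S$, with queues $Q_P$ and $Q_S$ of unfinished jobs. A machine that is ON executes its own queue by EDF, and idles only when that queue is empty. Let $W(t,D)$ be the remaining execution time at time $t$ of the jobs in $Q_P$ with deadline at most $D$. We say that $M_P$ is \emph{pressed} at time $t$ if there is a $D$ with
\[
W(t,D)>0\quad\text{and}\quad W(t,D)\ge D-t-u .
\]
In other words, its queue can be postponed by at most the margin $u$. The algorithm also keeps two time stamps $H$ and $T$, both initially $0$. Table~\ref{tab:alg} gives the rules.

\begin{table}[ht]
\caption{Algorithm \oural}\label{tab:alg}
\medskip
\centering
\begin{tabular}{p{0.93\textwidth}}
\hline
\smallskip
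At each time $t$, remove the finished jobs and then apply these rules in order.
\begin{enumerate}
\item For each job $j$ arriving at $t$, one at a time:
 \begin{enumerate}
 \item If $W(t,D)+c_j\le D-t$ for all $D\ge d_j$, add $j$ to $Q_P$.
 \item Otherwise $j$ is \emph{urgent}, and the least $D\ge d_j$ with $W(t,D)+c_j>D-t$ is its \emph{horizon}. Add $j$ to $Q_S$, turn on every machine that is OFF, and set $H:=\max\{H,D\}$.
 \end{enumerate}
\item If $M_S$ is ON, $t\ge H$, and no job in $Q_P$ has deadline at most $t+L$, then turn off $M_S$ and set $T:=t+1$.
\item If $M_S$ is OFF, and either $M_P$ is OFF or $t=T$:
 \begin{enumerate}
 \item If $M_P$ is pressed, turn it on (or keep it ON) and set $T:=t+L$.
 \item Otherwise turn it off (or keep it OFF).
 \end{enumerate}
\end{enumerate}\\
\hline
\end{tabular}
\end{table}

Two features matter. First, $M_P$ turns off on a timer, even if jobs with distant deadlines are still waiting. It works on such jobs only when it would be ON anyway. Thus \oural\ avoids paying for work that OPT can later use to fill its idle time. Second, $M_S$ stays ON until $M_P$ has no deadline in the next $L$ time units. If $M_S$ is needed again before $M_P$ sleeps, this guarantees enough additional work to pay for the new turn-on.

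\medskip\noindent
{\bf Two Tight Examples.}
The following inputs explain the choice of $u$. On a single job $(0,d,\eps)$ with $d$ large, $M_P$ turns on at $w=d-u-\eps$ and stays ON for time $L$. As $\eps\to0$, the cost of \oural\ tends to $2+u$ and that of OPT tends to $1$. Now add the job $(w,d,u+\eps/2)$, which is urgent. Both machines are ON during $[w,d]$, and $M_P$ stays ON until $d+1$. The two costs now tend to $3+u+\kappa u$ and $1+\kappa u$. The two ratios are equal exactly when $\kappa u(1+u)=1$.

\section{Analysis of the Algorithm}\label{sec:analysis}

We begin with correctness. The inequalities $W(t,D)\le D-t$, for all $D\ge t$, always hold. Rule~1 preserves them at arrivals, EDF preserves them while $M_P$ is ON, and $M_P$ is not pressed while it is OFF. So $M_P$ meets its deadlines.

Every job given to $M_S$ has deadline at most $H$, and $M_S$ stays ON from the arrival of that job at least until time $H$. Hence $M_S$ is ON whenever $Q_S$ is nonempty. It runs EDF on a subset of the input, so it meets its deadlines by Lemma~\ref{lem:edf}. No job migrates.

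An \emph{awake period} is a maximal interval in which $M_P$ is ON. Note that $M_S$ is ON only during awake periods. The next lemma shows that an urgent job can always be traced back to the start of its period.

\begin{lemma}\label{lem:urgent}
Let an urgent job $j$ with horizon $D$ arrive at time $t$, in an awake period that starts at $w$. Then:
\begin{enumerate}
\item[(i)] $D\ge w+u$;
\item[(ii)] during $[w,D]$, \oural\ does more than $D-w$ units of work on jobs with deadline at most $D$;
\item[(iii)] if $M_S$ was turned off at a time $\tau\in[w,t)$, then $D>\tau+L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a job \emph{early} if its deadline is at most $D$. Let $s\in[w,t]$ be the least time such that $M_P$ executes early jobs throughout $[s,t)$. The work done by $M_P$ in $[s,t)$, the early work remaining in $Q_P$, and the job $j$ add up to more than
\[
(t-s)+(D-t)=D-s .
\]
By~\eqref{eq:input}, one of the jobs involved arrived before $s$. This job $j'$ is early and lies in $Q_P$ just before $s$. If $s>w$, then EDF would execute an early job just before $s$, contrary to the choice of $s$. Hence $s=w$.

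Just before $w$, the machine $M_P$ was OFF and not pressed. Therefore $D\ge d_{j'}\ge w+u$, which is (i). All the work counted above is done within $[w,D]$, which is (ii). For (iii), $M_P$ executes an early job at time $\tau$. By Rule~2 the deadline of that job exceeds $\tau+L$.
\end{proof}

We now divide each awake period into \emph{phases}. If the period starts at $w$ and contains an urgent job, let $\tau$ be the last time in the period at which $M_S$ is turned off. We call $[w,\tau+1]$ a \emph{dual-machine phase}. The rest of the period, or the whole period if it has no urgent job, is cut by Rule~3 into intervals of length $L$. We call these \emph{single-machine phases}. At the start of each of them, $M_P$ is pressed.

Let $C$ be the total execution time of the input. The cost of any schedule is $(\kappa-1)C$ plus its \emph{base cost}, defined as the number of turn-ons plus the total ON time of its machines. The base cost of \oural\ is the sum of the base costs of its phases.

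\begin{theorem}\label{thm:ub}
On every input satisfying~\eqref{eq:input}, \oural\ meets all deadlines without migration, and $\cost(\oural)\le R\cost(\mathrm{OPT})$.
\end{theorem}

The proof uses the following quantities. Put
\[
\beta=(R-1)\kappa+1=1+1/u .
\]
Since $\kappa\ge1$, we have $\beta\ge R$. Let $n(s,t)$ be the number of turn-ons of OPT in $(s,t]$, and let
\[
G(s,t)=\beta\cdot(\text{busy time of OPT in }[s,t])+R\cdot(\text{idle time of OPT in }[s,t]).
\]

Let $f_D(t)$ be the work done by OPT up to time $t$ on jobs with deadline at most $D$, minus the same quantity for \oural. Thus $f_D(t)$ says how far \oural\ is behind on these jobs, and $f_D(t)=0$ for $t\ge D$. There are finitely many distinct functions $f_D$, each continuous and piecewise linear. Define
\[
\Phi_\ell(t)=\max_{D\ge\ell}f_D(t),\qquad \Phi(t)=\Phi_{t+u}(t).
\]
These values can be negative, and $\Phi_\ell(t)$ is nonincreasing in $\ell$.

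Let $\chi(t)=1$ if OPT is ON at time $t$ or $\Phi(t)>0$, and let $\chi(t)=0$ otherwise. It records that a turn-on of OPT is still available to be charged. The potential is $\Psi(t)=\beta\Phi(t)+R\chi(t)$, and the \emph{budget} of an interval is
\[
B(s,t)=R\,n(s,t)+G(s,t)+\Psi(s)-\Psi(t).
\]

\begin{lemma}\label{lem:phase}
Every interval has a nonnegative budget. The budget of a phase is at least the base cost of \oural\ in that phase.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Correctness was shown above. Choose a time $t_\infty$ after all deadlines and after both schedules have turned off for good. Then $\Psi(-1)=\Psi(t_\infty)=0$. Partition $[-1,t_\infty]$ into the phases and the gaps between them. Budgets are additive, so by Lemma~\ref{lem:phase} the base cost of \oural\ is at most
\[
R\,n(-1,t_\infty)+G(-1,t_\infty)=R\cost(\mathrm{OPT})-(\kappa-1)C .
\]
The equality holds because OPT is busy for time $C$ and $\beta=R\kappa-(\kappa-1)$. Adding $(\kappa-1)C$ gives the theorem.
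\end{proof}

To prove Lemma~\ref{lem:phase} we split the budget into two parts:
\[
\nu(s,t)=n(s,t)+\chi(s)-\chi(t),\qquad
\Gamma_\ell(s,t)=G(s,t)+\beta\Phi_\ell(s)-\beta\Phi_\ell(t).
\]
For fixed $\ell$, the quantity $\Gamma_\ell$ is additive over consecutive intervals. If $s+u\le\ell\le t+u$, then $\Phi(s)\ge\Phi_\ell(s)$ and $\Phi(t)\le\Phi_\ell(t)$. Hence
\begin{equation}\label{eq:split}
B(s,t)\ \ge\ R\,\nu(s,t)+\Gamma_\ell(s,t)\qquad\text{for every }\ell\in[s+u,t+u].
\end{equation}

\begin{claim}\label{clm:basic}
\begin{enumerate}
\item[(a)] The integer $\nu(s,t)$ is nonnegative.
\item[(b)] If during $[s,t]$ \oural\ does at least $x\ge0$ units of work on jobs with deadline at most $\ell$, then $\Gamma_\ell(s,t)\ge\beta x$.
\item[(c)] If $M_P$ is ON throughout $[\ell,e]$, $n(\ell,e)=0$ and $\chi(e)=1$, then $\Gamma_\ell(\ell,e)\ge R(e-\ell)$.
\end{enumerate}
\end{claim}

\begin{proof}
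(a) We need only consider $n(s,t)=\chi(s)=0$. Then OPT is OFF throughout $[s,t]$, so no $f_D$ increases. Hence $\Phi(t)\le\Phi_{s+u}(t)\le\Phi(s)\le0$ and $\chi(t)=0$.

(b) For every $D\ge\ell$, the difference $f_D(t)-f_D(s)$ is at most the busy time of OPT in $[s,t]$ minus $x$. The same bound therefore holds for $\Phi_\ell(t)-\Phi_\ell(s)$.

(c) On $[\ell,e]$ we have $\Phi_\ell\ge f_\ell=0$. Suppose that $f_D(t)>0$ at some $t\in[\ell,e)$. Then \oural\ has an unfinished job with deadline at most $D$. The machine holding it is ON, so by EDF it is executing a job with deadline at most $D$. Consequently, wherever $\Phi_\ell$ is positive, its slope is at most $0$ if OPT is busy and at most $-1$ otherwise. In particular, $\Phi_\ell$ is nonincreasing on $[\ell,e]$.

While OPT is ON, $\Gamma_\ell(\ell,t)$ therefore grows at rate at least $\min\{\beta,R\}=R$. If OPT is OFF at a time $t\in[\ell,e]$, then it is also OFF at $e$. Since $\chi(e)=1$, this gives
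\[
\Phi_\ell(t)\ge\Phi_\ell(e)\ge\Phi(e)>0 .
\]
At such times $\Gamma_\ell(\ell,t)$ grows at rate at least $\beta\ge R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Budgets are nonnegative by~\eqref{eq:split} and Claim~\ref{clm:basic}(a),(b).

\medskip\noindent
\emph{A single-machine phase $[s,e]$.}
Here $e=s+u+1$, and the base cost is at most $1+L=R$. If $\nu(s,e)\ge1$, we are done by~\eqref{eq:split} and Claim~\ref{clm:basic}(b). So let $\nu(s,e)=0$. We show that
\begin{equation}\label{eq:single}
n(s+u,e)=0\quad\text{and}\quad\chi(e)=1 .
\end{equation}
This is immediate if $\chi(s)=1$, so suppose that $\chi(s)=0$.

As $M_P$ is pressed at $s$, there is a $D$ with $W(s,D)>0$ and $W(s,D)\ge D-s-u$. We may assume $D\ge s+u$, since a smaller $D$ can be replaced by $s+u$. Then $f_D(s)\le\Phi(s)\le0$. So OPT still has at least $W(s,D)$ units of work to do by time $D$. It is OFF at $s$, and hence it must turn on in $(s,s+u]$. Together with $\nu(s,e)=0$, this gives~\eqref{eq:single}.

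Now take $\ell=s+u$. By~\eqref{eq:split} and Claim~\ref{clm:basic}(b),(c),
\[
B(s,e)\ge\Gamma_\ell(s,\ell)+\Gamma_\ell(\ell,e)\ge R(e-\ell)=R .
\]

\medskip\noindent
\emph{A dual-machine phase $[w,e]$.}
Here $e=\tau+1$. Let $H$ be the largest horizon of an urgent job in the phase, and let $k\ge1$ be the number of turn-ons of $M_S$. Each turn-on is caused by an urgent job, and $M_S$ then stays ON at least until the horizon of that job. So Lemma~\ref{lem:urgent}(i),(iii) gives
\[
w+u+(k-1)L\ \le\ H\ \le\ \tau .
\]
Since $1-u^2\ge u$ by~\eqref{eq:param}, we obtain
\[
(\beta-2)(H-w)\ \ge\ \Bigl(\frac1u-1\Bigr)\bigl(u+(k-1)(1+u)\bigr)
=1-u+(k-1)\frac{1-u^2}{u}\ \ge\ k-u .
\]
The phase has $k+1$ turn-ons. The machine $M_P$ is ON for time $\tau+1-w$, and $M_S$ for time at most $\tau-w$. The base cost is therefore at most
\begin{equation}\label{eq:dual}
k+2+2(\tau-w)\ \le\ R+\beta(H-w)+2(\tau-H).
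\end{equation}

By Lemma~\ref{lem:urgent}(ii), during $[w,H]$ \oural\ does more than $H-w$ units of work on jobs with deadline at most $H$. OPT does at most $H-w$ units in this interval, and $f_H(H)=0$. Hence $f_H(w)>0$. As $H\ge w+u$, it follows that $\Phi(w)>0$ and $\chi(w)=1$.

Suppose first that $\nu(w,e)=0$. Then $n(w,e)=0$ and $\chi(e)=1$. Taking $\ell=H$ in~\eqref{eq:split} and using Claim~\ref{clm:basic}(b),(c), we get
\[
B(w,e)\ge\Gamma_H(w,H)+\Gamma_H(H,e)\ge\beta(H-w)+R(\tau+1-H).
\]
This is at least the right-hand side of~\eqref{eq:dual}, because $R\ge2$.

Suppose next that $\nu(w,e)\ge1$. Every urgent job arrives before its own horizon, so none arrives in $[H,\tau]$. Hence $M_S$ is ON throughout $[H,\tau]$. By Rule~2, at each time $t\in[H,\tau)$ the queue $Q_P$ contains a job with deadline at most $t+L$, and so $M_P$ is executing such a job. Take $\ell=\tau+L=e+u$. During the phase, \oural\ does at least $(H-w)+(\tau-H)$ units of work on jobs with deadline at most $\ell$. By~\eqref{eq:split} and Claim~\ref{clm:basic}(b),
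\[
B(w,e)\ge R+\beta(H-w)+\beta(\tau-H).
\]
This is again at least the right-hand side of~\eqref{eq:dual}.
\end{proof}

\section{Lower Bound}\label{sec:lb}

We now show that \oural\ is optimal, which completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb}
Let $\psi\in(0,1]$ and $\alpha<R(\psi)$. No deterministic online algorithm without migration is $\alpha$-competitive on the inputs satisfying~\eqref{eq:input}. This holds for any number of online machines and any additive constant.
\end{theorem}

Fix a deterministic algorithm ALG that meets all deadlines and has finite cost on every input. The \emph{overhead} of a schedule is its number of turn-ons plus its total idle time. The cost of a schedule is thus its overhead plus $\kappa C$.

The adversary, Adv, can compute what ALG would do if no more jobs came. If Adv then releases a job at time $t$, the schedule before $t$ does not change. We say that a machine is OFF \emph{just before} $t$ if it is OFF on some interval $(t',t)$ with $t'<t$.

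Here is the idea. Adv plays in rounds, and opens each round with a tiny job that has a little room for delay. If ALG starts it at once, ALG pays for idling through that room. If ALG waits, the machine that eventually starts the job is behind. Adv then feeds in very small jobs with shrinking windows, each arriving just after the previous one has been started. These jobs pile up on the same machine until ALG resorts to a second one. The job placed there is too small to make up the delay, so the second machine cannot safely turn off while the first is still loaded. In the end ALG pays for two turn-ons and idles for about as long as it works.

\begin{lemma}\label{lem:round}
Let $0<\eps\le1/4$, $2\eps<U\le1$ and $d=a+U$. Suppose that all jobs released so far have deadlines before $a$, and that all machines of ALG are OFF just before $a$. Then Adv can release finitely many jobs with windows inside $[a,d]$, of total execution time $V\le U$, that can be scheduled on one machine within $[d-V,d]$, and such that one of the following holds.
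\begin{enumerate}
\item[(A)] The only job is $(a,d,\eps)$, and the overhead of ALG in $[a,d]$ is at least $1+U-3\eps$.
\item[(B)] The overhead of ALG in $[a,d]$ is at least $2+V-6\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adv releases $j_0=(a,d,\eps)$. Suppose that ALG starts it at time $s_0$ on machine $M_1$.

First let $s_0=a$. If some machine is ON at every time in $[a,d-2\eps]$, then (A) holds. Otherwise all machines are OFF just before some $t\in(a,d-2\eps)$, and Adv releases $(t,d,\eps)$. This forces a second turn-on. Both jobs fit in $[d-2\eps,d]$, and (B) holds with $V=2\eps$. From now on let $s_0>a$.

\medskip\noindent
\emph{Step 1: nested jobs.}
Adv releases jobs $j_i=(t_i,h_i,c_i)$, where $t_0=a$, $h_0=d$ and $c_0=\eps$. Let $s_i$ be the time at which ALG starts $j_i$. The step ends as soon as a job is started on a machine other than $M_1$. If $j_i$ is started on $M_1$, the next window is defined by
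\[
z_i=\min\{s_i-t_i,\ \eps c_i\},\qquad
t_{i+1}=s_i+\eps c_i,\qquad
h_{i+1}=h_i-(1-\eps)c_i+z_i .
\]
To define the execution times, put $b_0=s_0-a$. For $i\ge1$, let $b_i$ be the remaining work of $j_0,\dots,j_{i-1}$ in the schedule of ALG at time $t_i$. All $b_i$ are positive, since $b_i\ge(1-\eps)c_{i-1}$ for $i\ge1$. Put $m_i=\min\{b_0,\dots,b_i\}$, and for $i\ge1$ let
\[
c_i=\begin{cases}
\min\{h_i-t_i,\ \eps\}&\text{if }b_i\le\eps,\\
\min\{h_i-t_i,\ \eps,\ m_i/2\}&\text{if }b_i>\eps .
\end{cases}
\]

We prove two statements by induction on $i$.
\begin{enumerate}
\item[(I1)] We have $t_i<h_i$, and $j_0,\dots,j_{i-1}$ have a feasible single-machine schedule that does not use $(t_i,h_i)$.
\item[(I2)] If $i\ge1$, there is a $D\ge h_i$ such that, at time $t_i$, the jobs among $j_0,\dots,j_{i-1}$ with deadline at most $D$ have more than $D-h_i$ units of work left on $M_1$.
\end{enumerate}
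Both are trivial for $i=0$. Assume them for $i$. By (I1), the input including $j_i$ satisfies~\eqref{eq:input}, so $t_i\le s_i\le h_i-c_i$. Suppose that $j_i$ is started on $M_1$. Then
\begin{equation}\label{eq:notfull}
c_i<h_i-t_i .
\end{equation}
For $i=0$ this says that $\eps<U$. For $i\ge1$, equality together with (I2) would leave $M_1$ with more than $D-t_i$ units of work to do in $[t_i,D]$.

Now $h_{i+1}-t_{i+1}=(h_i-c_i-s_i)+z_i$. This is positive: if $s_i>t_i$ then $z_i>0$, and if $s_i=t_i$ then~\eqref{eq:notfull} applies. Extend the schedule in (I1) by executing $j_i$ in $[s_i-z_i,t_{i+1}]$ and $[h_{i+1},h_i]$. These two intervals lie in $[t_i,h_i]$ and have total length $c_i$. This proves (I1) for $i+1$.

For (I2), if $s_i>t_i$, take $D=h_i$. At time $t_{i+1}$ the job $j_i$ alone has at least $(1-\eps)c_i>h_i-h_{i+1}$ units left. If $s_i=t_i$, then $i\ge1$, and we keep the old $D$. The work counted in (I2) gains $c_i$ and loses at most $t_{i+1}-t_i=\eps c_i$, while $h_i-h_{i+1}=(1-\eps)c_i$. So (I2) holds for $i+1$ in both cases.

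Put $V_i=c_0+\dots+c_i$ and $V_{-1}=0$. Since $0\le z_i\le\eps c_i$, we have
\begin{equation}\label{eq:h}
d-V_{i-1}\ \le\ h_i\ \le\ d-(1-2\eps)V_{i-1}.
\end{equation}

Step~1 must end. Otherwise~\eqref{eq:notfull} holds for all $i$, and $\sum_i c_i\le U$ by~\eqref{eq:input}. Every $i\ge1$ with $b_i\le\eps$ then has $c_i=\eps$, so there are only finitely many such $i$. Hence $\min\{\eps,m_i\}$ is eventually a positive constant. But $c_i\ge\frac12\min\{\eps,m_i\}$ for all $i$, which contradicts $\sum_i c_i\le U$.

Let $j_n$, with $n\ge1$, be the job that is started on another machine. ALG has made at least two turn-ons in $[a,s_n]$. By~\eqref{eq:h} and $V_n\le U\le1$,
\begin{equation}\label{eq:sn}
s_n\le h_n-c_n\le d-(1-2\eps)V_n\le d-V_n+2\eps .
\end{equation}

\medskip\noindent
\emph{Step 2: idle time or a third turn-on.}
Consider the schedule of ALG if no more jobs come. Let $b(t)$ be the remaining work of $j_0,\dots,j_{n-1}$ at time $t$. All of this work belongs to $M_1$. Call a time $t\in(s_n,d-2\eps)$ \emph{exposed} if every machine other than $M_1$ is OFF at $t$ and, in addition, $M_1$ is OFF or $b(t)>\eps$. The exposed times form a finite union of intervals.

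Suppose that only finitely many times are exposed. Then Adv releases nothing more, and $V=V_n$. At almost every $t\in(s_n,d-2\eps)$, either a machine other than $M_1$ is ON, or $M_1$ is ON and $b(t)\le\eps$. The other machines are busy for a total time of $c_n\le\eps$. The machine $M_1$ is busy for a total time of at most $\eps$ once $b(t)\le\eps$. By~\eqref{eq:sn}, the idle time of ALG is thus at least
\[
(d-2\eps-s_n)-2\eps\ \ge\ V-6\eps .
\]
With the two turn-ons, this gives (B).

Otherwise Adv picks a time $t$ in the interior of an interval of exposed times. It releases one last job $j^*=(t,d,c^*)$, where
\[
c^*=d-t-\max\{0,\ b(t)+c_n-m_n\}.
\]
If $b(t)\le\eps$, then $c^*\ge d-t-2\eps>0$, and all machines are OFF just before $t$. If $b(t)>\eps$, then $b_n>\eps$, so $c_n<m_n$ and $c^*>d-t-b(t)\ge0$. In that case $j^*$ does not fit on $M_1$, and all other machines are OFF just before $t$. Either way, $j^*$ forces a third turn-on.

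We check that the input still satisfies~\eqref{eq:input}. Only intervals containing $[t,d]$ are affected. Since $c^*\le d-t$, it suffices to consider $[t_k,d]$ for $0\le k\le n$. For each such $k$,
\[
b_k+\sum_{i=k}^{n-1}c_i\ \le\ (t-t_k)+b(t).
\]
For $k\ge1$ this holds because $M_1$ does at most $t-t_k$ units of work in $[t_k,t]$. For $k=0$ it holds because $M_1$ does no work in $[t_0,t_0+b_0)$. Using $m_n\le b_k$, we get
\[
c^*+\sum_{i=k}^{n}c_i\ \le\ \bigl(d-t-b(t)-c_n+m_n\bigr)+\bigl(t-t_k+b(t)-b_k+c_n\bigr)\ \le\ d-t_k .
\]
So the input is valid, and in particular $V=V_n+c^*\le U\le1$. The overhead is at least $3\ge2+V$, and (B) holds.

\medskip\noindent
\emph{Step 3: the offline schedule.}
It remains to fit the jobs of the round into $[d-V,d]$. By~\eqref{eq:h}, each job has deadline at least $d-V'$, where $V'$ is the total execution time of the jobs released before it in the round. This is also true of $j^*$. Given $x\ge d-V$, apply this to the first job with deadline at most $x$, if there is one. We find that the jobs with deadline at most $x$ have total execution time at most $V-V'\le x-(d-V)$. Hence~\eqref{eq:input} remains true when all arrival times below $d-V$ are raised to $d-V$. Lemma~\ref{lem:edf} gives the required schedule.
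\end{proof}

Adv now chains rounds together. It chooses the length of each round according to how much it would cost the offline schedule to be ON at the start of that round.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We may assume $2<\alpha<R$. Put
\[
K=(\alpha-1)\kappa,\qquad \theta=(\alpha-2)K,\qquad \eta=\frac{1-\theta}{6K},\qquad \eps=\frac{\eta}{14K}.
\]
Since $(R-1)(R-2)=\psi$, we have $0<\theta<1$. Also $K\ge\alpha-1>1$ and $0<\eta<1/6$.

At the start $a$ of each round, all machines of ALG are OFF just before $a$. Adv maintains numbers $F\ge0$ and $\delta\in[0,1]$, together with two single-machine schedules that finish all earlier jobs by time $a$. The first has overhead at most $F$. The second is ON at time $a$ and has overhead at most $F+\delta$ up to that time. Initially $a=0$, $F=0$ and $\delta=1$.

Adv plays the round of Lemma~\ref{lem:round} with
\[
U=(\alpha-2)\delta+\eta .
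\]
This is allowed, since $2\eps<\eta\le U$ and $U<0.62+1/6<1$. Without further jobs, ALG eventually turns off all its machines, because its cost is finite. Adv starts the next round at a time $a'>d$ slightly after the first moment, from $d$ on, at which this happens. With $y=a'-d$, it can ensure that all machines are OFF just before $a'$, and that ALG idles for at least $y-\eps$ time units in $[d,a')$.

Let $F'$ and $\delta'$ be the new values of $F$ and $\delta$, which we define below. Let $A$ be the overhead of ALG in $[a,a')$. We show that the gain
\[
g=A-KV-(\alpha F'+\delta')+(\alpha F+\delta)
\]
is at least $\eta/2$ in every round.

\medskip\noindent
\emph{Case A.}
Here $V=\eps$ and $A\ge1+U+y-4\eps$. The second schedule can execute the job at time $a$ and then turn off, so we take $F'=F+\delta$. There are two ways to be ON at $a'$. We can add a turn-on at $a'$ to this schedule, for an overhead of at most $F'+1$. Or we can take the first schedule, turn on at $d-\eps$, execute the job and stay ON, for an overhead of at most $F+1+y$. So we take $\delta'=\min\{1,\ 1-\delta+y\}$. Then
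\begin{align*}
g&\ge(1+U+y-4\eps)-K\eps-\alpha\delta-(1-\delta+y)+\delta\\
&=U-(\alpha-2)\delta-(K+4)\eps=\eta-(K+4)\eps\ \ge\ \eta/2 .
\end{align*}

\medskip\noindent
\emph{Case B.}
Here $A\ge2+V+y-7\eps$. Offline, we execute the jobs of the round in $[d-V,d]$. We either extend the first schedule by a turn-on at $d-V$, or keep the second schedule ON from $a$ to $d-V$. So we take
\[
F'=F+x,\qquad\text{where } x=\min\{1,\ \delta+U-V\}.
\]
The resulting schedule is ON at $d$, so we can take $\delta'=\min\{1,y\}$. This gives
\[
g\ \ge\ 2(1-x)+\delta-(\alpha-2)x-(K-1)V-7\eps .
\]
Since $K-1\ge\alpha-2$ and $0\le V\le U$, we have
\begin{align*}
(\alpha-2)x+(K-1)V&\le(\alpha-2)\delta+(\alpha-2)(U-V)+(K-1)V\\
&\le(\alpha-2)\delta+(K-1)U\\
&=\theta\delta+(K-1)\eta .
\end{align*}
Therefore
\[
g\ \ge\ 2(1-x)+(1-\theta)\delta-(K-1)\eta-7\eps .
\]
The first two terms are nonnegative. If $\delta\ge1/3$, the second is at least $(1-\theta)/3$. If $\delta<1/3$, then $x\le\delta+U\le2\delta+\eta<5/6$, and the first exceeds $1/3$. So their sum is always at least $(1-\theta)/3=2K\eta$. Hence $g\ge(K+1)\eta-7\eps\ge\eta/2$.

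\medskip
Adv stops after $N$ rounds. The rounds occupy disjoint intervals, so the whole input satisfies~\eqref{eq:input}. Let $F$ be the final value, and let $A^*$ be the total overhead of ALG. Summing the gains gives
\[
A^*-KC-\alpha F+1\ \ge\ N\eta/2 .
\]
Since $\cost(\mathrm{ALG})=A^*+\kappa C$ and $\cost(\mathrm{OPT})\le F+\kappa C$, we conclude that
\[
\cost(\mathrm{ALG})-\alpha\cost(\mathrm{OPT})\ \ge\ A^*-KC-\alpha F\ \ge\ N\eta/2-1 .
\]
The right-hand side is unbounded in $N$, so ALG is not $\alpha$-competitive.
\end{proof}

\section{Concluding Remarks}

The deterministic competitive ratio of the dual-machine model is now known for every positive idle power up to the busy power, and a third machine does not lower it. The lower bound relies on a started job being tied to its machine. It therefore does not apply to algorithms that may migrate a job or restart it elsewhere. It also uses arbitrarily small execution times, so it does not cover the case of unit jobs studied in~\cite{chen}. Finally, our adversary must know when ALG starts each job and when it turns off. It would be interesting to find out how much randomization helps against an oblivious adversary.

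\end{document}
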